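\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}

\DeclareMathOperator{\prob}{Probability}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Near-Optimal Low Rank Approximation of Low-Degree\\ Random Matrices from a Fixed Set of Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algorithm that skips most entries of its input cannot compute an accurate Low Rank Approximation ({\em LRA}) of every matrix, yet such algorithms succeed in practice. Luan, Pan, Svadlenka, and Zhao study this phenomenon by fixing a sparse sketch and making the input random. Their error bounds cover two probabilistic models and grow with the matrix size.

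We treat all $m\times n$ random matrices whose entries are polynomials of degree at most $d$ in any number of Gaussian variables. For each such distribution there is a fixed set of entries from which a deterministic algorithm computes, with probability at least $1-\delta$, a rank-$r$ approximation whose Frobenius error is within a factor $1+\epsilon$ of the optimum. For fixed $d$ the set consists of $O(\frac r\epsilon\log^{d+1}\frac{r}{\epsilon\delta})$ rows and columns and of further entries whose number does not depend on $m$ and $n$. The set necessarily depends on the distribution, and it can be learned from sample matrices.

With one adaptive step, $O(r/\epsilon)$ rows and columns and $2^{O(d)}\,{\rm poly}(r/\epsilon)$ further entries suffice for success probability $2/3$. For small $\epsilon$ and large matrices the first term is optimal, and the second must grow exponentially in $d$ until it reaches order $mn$. The upper bounds rest on a maximal inequality for the leverage scores of these random matrices, which is sharp up to a factor $2^{O(d)}$.
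\end{abstract}

\section{Introduction}\label{sintro}

{\bf 1.1. Background for {\em LRA}.}
A rank-$r$ approximation of an $m\times n$ matrix $M$ is described by $(m+n)r$ numbers. One would like to find it at {\em sublinear cost}, that is, by reading far fewer than $mn$ entries and performing far fewer than $mn$ flops. In the worst case this is impossible, because a single nonzero entry can be hidden anywhere. Nevertheless, cross-approximation methods, which read only a few rows and columns, are widely and successfully used.

Luan, Pan, Svadlenka, and Zhao \cite{LPSZ} propose to reconcile these facts by means of {\em dual sketching}: the $n\times l$ sketch matrix $H$ of \cite{HMT11} is fixed and may be very sparse, while $M$ is random. Let $H$ have orthonormal columns, and let $l$ and $n$ exceed suitable multiples of $r$. They prove that with high probability ({\em whp}) the projection of $M$ onto the range of $MH$ is optimal up to a factor $\sqrt{1+16n/l}$ if the leading right singular space of $M$ is uniformly random. The factor is $\sqrt{1+100n/l}$ if $M$ is a small perturbation of a {\em factor-Gaussian} matrix $AG$, with $A$ constant and $G$ Gaussian.

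The authors name two shortcomings. The factors are too large for practical use, and the relevance of any particular probabilistic model can be disputed. So one wants to know for {\em which} input distributions near-optimal {\em LRA} is possible at sublinear cost.

\medskip\noindent
{\bf 1.2. Dual sketching for polynomial ensembles.}
We show that low algebraic degree is enough. Call a random matrix a {\em Gaussian ensemble of degree $d$} if its entries are polynomials of degree at most $d$ in finitely many Gaussian variables. The coefficients and the number of variables are arbitrary. Degree 1 covers all matrices with jointly Gaussian entries. Degree 2 covers all factor-Gaussian matrices of \cite{LPSZ}, with constant or Gaussian perturbations of any size. We assume no incoherence, no spectral gap, and no independence between entries.

Let $0<\epsilon\le1$ and $0<\delta\le 1/2$, and let $M_r$ be a best rank-$r$ approximation of $M$. For every Gaussian ensemble of a fixed degree $d$ one can fix in advance
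$$l=O\Big(\frac r\epsilon\log^{d+1}\frac r{\epsilon\delta}\Big)$$
rows, as many columns, and a set of further entries whose size is bounded independently of $m$ and $n$. From these entries alone a deterministic algorithm computes a matrix $\tilde M$ of rank at most $r$ such that
$$\|M-\tilde M\|_F\le(1+\epsilon)\,\|M-M_r\|_F$$
with probability at least $1-\delta$. It also estimates its own error. This is Thm.~\ref{thmain1}, our {\bf Main result~1}.

Now allow one adaptive step. Then $O(r/\epsilon)$ rows and columns suffice, with an absolute constant. For $\delta=1/3$ the total number of entries read is
\begin{equation}\label{eqintro}
O\big((m+n)r/\epsilon\big)+2^{O(d)}\,r^4/\epsilon^5 .
\end{equation}
This is Thm.~\ref{thmain2}, our {\bf Main result~2}. Both results also hold if some of the independent variables are random signs or are uniform on an interval. The exponent $d+1$ above then becomes $2d+1$.

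The basic estimate behind these results concerns the rank-$k$ ridge leverage scores $\tau_j(M)$, which measure the importance of the columns of $M$ and sum to at most $2k$. For $t$ arbitrary matrices the columnwise maxima of the scores can sum to $kt$. For $t$ independent samples of a Gaussian ensemble of degree $d$ we prove in Thm.~\ref{thscores} that
\begin{equation}\label{eqmaxintro}
\E\sum_{j=1}^n\max_{i\le t}\tau_j(M^{(i)})\le k\,\Big(c+\frac{c\ln t}{d}\Big)^{d},
\end{equation}
where $c$ is an absolute constant. So the scores of a new sample can be bounded in advance, even when its singular vectors are nearly orthogonal to those of all earlier samples.

For a matrix of rank $k$ the scores are ratios of polynomials of degree $2dk$, and general moment inequalities for such polynomials lose a factor exponential in $k$. We use two other facts. First, the matrices of a $D$-dimensional linear space obey common bounds on their scores, and these bounds sum to $O(Dk)$. Second, a random cube of dimension $O(\log(1/\alpha))$ in the space of the variables meets any given set of Gaussian measure $\alpha\le 1/2$ with probability at least $1/2$. On such a cube the ensemble spans a space of small dimension.

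\medskip\noindent
{\bf 1.3. Quality and limits of the bounds.}

(i) If $\epsilon\le1/60$ and $\min\{m,n\}\ge r\lceil\epsilon^{-2}\rceil$, then the first term of (\ref{eqintro}) is optimal already for $d=1$, even among adaptive randomized algorithms. A term of order $\min\{mn,2^{\Omega(d)}\}$ is necessary as well (Thm.~\ref{thlower}). Thus, for fixed $r$ and small fixed $\epsilon$, every ensemble of degree up to a small multiple of $\log(m+n)$ needs only $O(m+n)$ entries, whereas some ensembles of degree $O(\log(mn))$ need $\Omega(mn)$ entries. Bound (\ref{eqmaxintro}) is sharp up to the value of $c$ (Example~\ref{exsharp}).

(ii) Unlike the sketches of \cite{LPSZ}, ours depend on the distribution. This is unavoidable, since a constant matrix with one nonzero entry is an ensemble. The sketches can be learned from $(2^dr/(\epsilon\delta))^{O(1)}$ sample matrices. These are read in full, so the cost is sublinear for every later input but not for the learning stage. If the columns are exchangeable, then the first $l$ of them span a near-optimal approximation, with no learning (Cor.~\ref{cosym}).

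(iii) Uniformly random orthogonal factors, as in the first model of \cite{LPSZ}, are not polynomials in independent Gaussian variables, and we do not treat them. Our constants are not optimized, and we report no numerical tests.

\medskip\noindent
{\bf 1.4. Related work.}
Besides \cite{LPSZ}, the closest earlier result is in \cite{PLSZ17}: the leverage scores of a right factor-Gaussian matrix are nearly uniform. Other guarantees at sublinear cost assume structure in the individual input. The papers \cite{CD13,CY25} require incoherent or sparse factors and lose powers of the dimensions. Matrix completion with arbitrary noise loses a factor $r^{1.5+o(1)}$ for incoherent singular spaces \cite{KLLST23}. Coherent matrices of low rank can be completed if their leverage scores are known \cite{CBSW}. A factor $1+\epsilon$ is attained for positive semidefinite matrices \cite{MW17,BCW20}. For a general matrix, $O(r/\epsilon)$ good rows and columns can be found after all entries have been read \cite{BW17}. We know of no earlier relative-error bound at sublinear cost that covers all Gaussian matrices with arbitrary mean and covariance.

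One sketch has also been used for many inputs. Indyk, Vakilian, and Yuan \cite{IVY19} learn a sketch from samples, and Kressner and Lam \cite{KL24} apply one random sketch to a parametric family. In both cases the sketch involves all entries. Park and Nakatsukasa \cite{PN} observe that row and column indices can often be reused across a parametric family, and they note that it is difficult to tell when. Thm.~\ref{thmain1} guarantees such reuse, with oversampling, for polynomial dependence on random parameters.

We borrow several tools. Ridge leverage score sampling is from \cite{CMM17}, deterministic column selection from \cite{BSS12,CNW16}, and the use of a third sketch for the middle factor from \cite{TYUC19}. Sums of maxima of scores are total sensitivities in the sense of \cite{LS10}. Lemma~\ref{lespace} uses volumetric spanners \cite{HK16} and the exchange argument of \cite{BMV23}. Sampling of sets by random subspaces is studied in \cite{KR11}. Claim (ii) of Lemma~\ref{lehit} adapts the random subcubes and the second moment argument of \cite{ABPSS24}. For an orthant, claim (i) of that lemma amounts to the linear capacity of the binary perceptron (cf.\ \cite{KR98,T99}); we have not seen it stated for arbitrary sets.

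\medskip\noindent
{\bf 1.5. Organization of the paper.}
Sec.~\ref{sdef} contains definitions. We state two algorithms in Sec.~\ref{salg} and bound their errors deterministically in Sec.~\ref{sdet}. Sec.~\ref{smain} proves the main results, and Sec.~\ref{shard} proves the lower bounds. Appendix~\ref{sknown} states three known theorems that we use.

\section{Background on matrix computations}\label{sdef}

\subsection{Definitions and two lemmas}

All matrices are real. The letter $c$ denotes positive absolute constants, possibly different at different places.

\begin{itemize}
\item $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $M^+$ is the pseudo inverse. $A\preceq B$ means that $B-A$ is positive semidefinite.
\item $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ are the singular values, continued by zeros. $M_k$ is a rank-$k$ truncation of the SVD of $M$, and
$$T_k(M):=\|M-M_k\|_F^2,\qquad \lambda_k(M):=T_k(M)/k .$$
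\item $M_{\mathcal I,:}$ and $M_{:,\mathcal J}$ are row and column submatrices, and $\vect(M)$ is the vector of all entries.
\item A {\em scaled sampling matrix} has at most one nonzero entry in each column. For such a matrix $S$ of size $mn\times q$ write $\|M\|_S:=\|S^T\vect(M)\|_2$. This seminorm involves at most $q$ entries of $M$.
\item For an integer $k\ge1$ and $\lambda=\lambda_k(M)$ write
$$\Phi:=\big((MM^T+\lambda I)^+\big)^{1/2}M,\qquad \tau_j(M):=\|\Phi_{:,j}\|_2^2 .$$
The numbers $\tau_j(M)$ are the rank-$k$ ridge leverage scores of \cite{CMM17}. We call them {\em $k$-scores}.
\end{itemize}

The SVD of $M$ shows that
\begin{equation}\label{eqphi}
M=(MM^T+\lambda I)^{1/2}\Phi,\qquad \|\Phi\|_2\le1,\qquad \|\Phi\|_F^2=\sum_j\tau_j(M)\le2k ,
\end{equation}
\begin{equation}\label{eqphi2}
\Phi^T\Phi=I-(I+M^TM/\lambda)^{-1}\quad{\rm if}~\lambda>0.
\end{equation}
If $\lambda_k(M)=0$, then $\Phi^T\Phi$ is the limit of the right-hand side of (\ref{eqphi2}) as $\lambda\downarrow0$.

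\begin{definition}\label{deffaith}
A matrix $H$ is {\em $(k,\eta)$-faithful} for $M$ if, for $\lambda=\lambda_k(M)$,
\begin{equation}\label{eqfaith}
-\eta(MM^T+\lambda I)\preceq MHH^TM^T-MM^T\preceq\eta(MM^T+\lambda I)
\end{equation}
and $T_{2k}(MH)\le10\,T_k(M)$.
\end{definition}

\begin{lemma}\label{lefaith}
(i) If $\|\Phi(HH^T-I)\Phi^T\|_2\le\eta$, then (\ref{eqfaith}) holds.

(ii) If (\ref{eqfaith}) holds for $\eta=1/2$, then every orthogonal projector $P$ satisfies
$$\|(I-P)M\|_2^2\le2\|(I-P)MH\|_2^2+\lambda_k(M).$$
\end{lemma}

\begin{proof}
Claim (i) follows from the first equation of (\ref{eqphi}). For $\eta=1/2$ the left inequality of (\ref{eqfaith}) reads $MM^T\preceq2MHH^TM^T+\lambda I$. Multiply it by $I-P$ on both sides to obtain claim (ii).
\end{proof}

\begin{lemma}\label{leselect} {\rm [Column selection, cf.\ \cite{CNW16}.]}
Given a matrix $B$ and an integer $k\ge1$, one can compute deterministically in polynomial time a set $\mathcal J$ of at most $ck$ indices such that
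$\|B-B_{:,\mathcal J}(B_{:,\mathcal J})^+B\|_2^2\le\lambda_k(B)$.
\end{lemma}

\begin{proof}
Apply Thm.~\ref{thcnw} to the matrix $\Phi$ of $B$, and let $\mathcal J$ be the support of the resulting diagonal matrix. Then apply Lemma~\ref{lefaith} with the projector onto the range of $B_{:,\mathcal J}$.
\end{proof}

\subsection{Polynomial ensembles}

\begin{definition}\label{defens}
Let $x=(x_1,\dots,x_N)$ have independent coordinates, each of them standard Gaussian, uniform on $\{-1,1\}$, or uniform on $[-1,1]$. Let $d\ge1$. An {\em ensemble of degree $d$} is a random matrix $M=M(x)$ whose entries are polynomials in $x$ of total degree at most $d$. It is {\em Gaussian} if all $x_i$ are Gaussian. We write
$$\gamma:=1~{\rm for~Gaussian~ensembles},\qquad \gamma:=2~{\rm otherwise}.$$
\end{definition}

None of our bounds depends on $N$.

\begin{example}
The following are Gaussian ensembles of degree $d$.
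\begin{itemize}
\item Ordinary, entrywise, and Kronecker products of $d$ matrices whose entries are jointly Gaussian, with any means and correlations.
\item Unfolding matrices of a tensor of order $d$ in the canonical or tensor train format with Gaussian factors.
\item Matrices $(p(y_i,z_j))_{i,j}$ for a polynomial $p$ of degree $d$ and jointly Gaussian points $y_i$ and $z_j$.
\item Sums of any number of the above matrices, defined on a common Gaussian vector.
\end{itemize}
Hermite and Legendre polynomial chaos expansions of order $d$ are ensembles of degree $d$ too.
\end{example}

\section{{\em LRA} by means of fixed sampling: two algorithms}\label{salg}

\begin{algorithm}\label{alg1} [All positions are fixed.]
\begin{description}
\item[{\sc Input:}] An $m\times n$ matrix $M$ and a target rank $r$.
\item[{\sc Output:}] A matrix $\tilde M$ of rank at most $r$ in factored form, and an error estimate.
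\item[{\sc Initialization:}] Fix scaled sampling matrices $H\in\R^{n\times l}$, $F^T\in\R^{m\times l}$, and $S\in\R^{mn\times q}$.
\item[{\sc Computations:}]~
\begin{enumerate}
\item Read $C:=MH$, $R:=FM$, and $S^T\vect(M)$.
\item Compute orthonormal bases $Q_C$ and $Q_R$ for the ranges of $C$ and $R^T$.
\item Compute a matrix $Z$ that minimizes $\|M-Q_CZQ_R^T\|_S$.
\item Output $\tilde M:=Q_CZ_rQ_R^T$ and the estimate $\|M-\tilde M\|_S$.
\end{enumerate}
\end{description}
\end{algorithm}

\begin{algorithm}\label{alg2} [One adaptive step.]
\begin{description}
\item[{\sc Input and Output:}] The same as for Alg.~\ref{alg1}.
\item[{\sc Initialization:}] Fix $H$, $F$, and $S$ as above, an integer $k$, and scaled sampling matrices $H_1\in\R^{n\times l_1}$ and $F_1^T\in\R^{m\times l_1}$.
\item[{\sc Computations:}]~
\begin{enumerate}
\item Read the small matrices $F_1MH$ and $FMH_1$.
\item Apply Lemma~\ref{leselect}, with $2k$ in place of $k$, to $F_1MH$ and to $(FMH_1)^T$. This gives index sets $\mathcal J$ and $\mathcal I$, respectively.
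\item Run Alg.~\ref{alg1} with the matrices $H_{:,\mathcal J}$, $F_{\mathcal I,:}$, and $S$.
\end{enumerate}
\end{description}
\end{algorithm}

\begin{remark}\label{recost}
Alg.~\ref{alg1} reads at most $(m+n)l+q$ entries and uses $O((m+n)l^2+ql^4)$ flops, with the customary count for the SVD. Alg.~\ref{alg2} reads at most $c(m+n)k+2ll_1+q$ entries. It uses $O((m+n)k^2)$ flops plus a number polynomial in $l$, $l_1$, and $q$. Both outputs have the form $CUR$.
\end{remark}

\section{Deterministic output error bounds}\label{sdet}

\subsection{Errors of the sampled middle factor}

\begin{lemma}\label{lecore}
Let $P$ and $Q$ be orthogonal projectors such that $\|(I-P)M\|_2^2\le\mu$ and $\|M(I-Q)\|_2^2\le\mu$. Let $\mathcal V$ be the linear space of all matrices $PXQ$. Suppose that $0<\eta<1$ and
\begin{equation}\label{eqembed}
\big|\,\|X\|_S^2-\|X\|_F^2\,\big|\le\eta\|X\|_F^2\quad{\rm for~all}~X\in\mathcal V+\R M .
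\end{equation}
Let $\hat B$ minimize $\|M-X\|_S$ over $X\in\mathcal V$. Write $\Theta:=(T_r(M)+2r\mu)^{1/2}$ and $\beta:=\eta/(1-\eta)$. Then
$$\|M-\hat B_r\|_F\le\Theta+2\beta\Theta,\qquad \|M-\hat B_r\|_2\le\sigma_{r+1}(M)+\sqrt{2\mu}+2\beta\Theta .$$
\end{lemma}

\begin{proof}
The matrix $B:=PMQ$ is the orthogonal projection of $M$ onto $\mathcal V$ for the Frobenius inner product, and $\mathcal V$ contains the truncations of its elements. We have
$$M^TM\preceq(PM)^TPM+\mu I,\qquad PM(PM)^T\preceq BB^T+\mu I .$$
Hence $\sigma_i(B)^2\ge\sigma_i(M)^2-2\mu$ for all $i$, and so
\begin{equation}\label{eqtheta}
\|M-B\|_F^2+\|B-B_r\|_F^2=\|M\|_F^2-\|B_r\|_F^2\le\Theta^2 .
\end{equation}

Write $\Delta:=\hat B-B$. The normal equations give $\|\Delta\|_S^2=\langle M-B,\Delta\rangle_S$, while $\langle M-B,\Delta\rangle_F=0$. By (\ref{eqembed}) the difference of these two symmetric bilinear forms has norm at most $\eta$ on $\mathcal V+\R M$. Therefore $(1-\eta)\|\Delta\|_F^2\le\eta\|M-B\|_F\|\Delta\|_F$, and $\|\Delta\|_F\le\beta\Theta$.

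In both norms, the optimality of $\hat B_r$ for $\hat B$ implies that
$$\|B-\hat B_r\|\le\|\Delta\|+\|\hat B-B_r\|\le\|B-B_r\|+2\beta\Theta .$$
The Frobenius bound now follows from (\ref{eqtheta}), because $\|M-\hat B_r\|_F^2=\|M-B\|_F^2+\|B-\hat B_r\|_F^2$. For the spectral bound note that $\|B-B_r\|_2\le\sigma_{r+1}(M)$. Also $\|M-B\|_2^2\le2\mu$, since the two terms of $M-B=(I-P)M+PM(I-Q)$ have orthogonal ranges.
\end{proof}

\subsection{Errors of Algs.~\ref{alg1} and \ref{alg2} with faithful sketches}

\begin{assumption}\label{assm}
Let $0<\epsilon\le1$, $k:=\lceil250r/\epsilon\rceil$, $\eta:=\epsilon/(6\sqrt r)$, $C:=MH$, and $R:=FM$. Let $W$ be the $(l^2+1)\times mn$ matrix with the rows $\vect(M)^T$ and $\vect(C_{:,a}R_{b,:})^T$ for $1\le a,b\le l$. Assume that

(a) $H$ and $F^T$ are $(k,\frac12)$-faithful for $M$ and $M^T$, respectively;

(b) $S$ is $(l^2+1,\eta)$-faithful for $W$;

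(c) for Alg.~\ref{alg2} only, $F_1^T$ and $H_1$ are $(l,\frac12)$-faithful for $C^T$ and $R$, respectively.
\end{assumption}

\begin{theorem}\label{thdet}
Under Assumption~\ref{assm} the output of either algorithm satisfies
\begin{align}
\|M-\tilde M\|_F&\le(1+\epsilon)\,\|M-M_r\|_F,\label{eqF}\\
\|M-\tilde M\|_2&\le\sigma_{r+1}(M)+\sqrt{\epsilon/r}\;\|M-M_r\|_F,\label{eq2}\\
\big|\,\|M-\tilde M\|_S^2-\|M-\tilde M\|_F^2\,\big|&\le\epsilon\,\|M-\tilde M\|_F^2 .\label{eqest}
\end{align}
\end{theorem}

\begin{proof}
Write $\lambda:=\lambda_k(M)$. Let $P$ and $Q$ project onto the spans of the columns and of the rows from which $\tilde M$ is built. We first verify the spectral assumptions of Lemma~\ref{lecore} for $\mu=31\lambda$. By symmetry it is enough to treat $P$.

For Alg.~\ref{alg1}, claim (ii) of Lemma~\ref{lefaith} gives $\|(I-P)M\|_2^2\le\lambda$.

For Alg.~\ref{alg2}, note that $\lambda_l(C^T)=0$. So (c) implies that $\frac12\|Cz\|_2^2\le\|F_1Cz\|_2^2\le\frac32\|Cz\|_2^2$ for all $z$. Together with (a) this gives
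$$\lambda_{2k}(F_1C)\le\frac{3}{2}\cdot\frac{T_{2k}(C)}{2k}\le\frac{15}{2}\,\lambda .$$
For $X:=(F_1C_{:,\mathcal J})^+F_1C$, Lemma~\ref{leselect} then yields
$$\|(I-P)C\|_2^2\le\|C-C_{:,\mathcal J}X\|_2^2\le2\|F_1(C-C_{:,\mathcal J}X)\|_2^2\le15\lambda .$$
Hence $\|(I-P)M\|_2^2\le31\lambda$ by Lemma~\ref{lefaith}.

Since $\lambda_{l^2+1}(W)=0$, condition (b) gives the inequality of (\ref{eqembed}) on the span of $M$ and of all matrices $CUR$. For both algorithms this span contains $\mathcal V+\R M$. So (\ref{eqest}) holds, and Lemma~\ref{lecore} applies with $\hat B_r=\tilde M$. Write $T:=T_r(M)$. Then $\mu\le31T/k\le\epsilon T/(8r)$ and $\beta\le\epsilon/(5\sqrt r)$. Consequently
$$\Theta\le(1+\epsilon/8)\sqrt T,\qquad \sqrt{2\mu}\le\tfrac12\sqrt{\epsilon T/r},\qquad 2\beta\Theta\le\tfrac\epsilon2\sqrt{T/r},$$
and (\ref{eqF}) and (\ref{eq2}) follow.
\end{proof}

\section{Output error bounds for polynomial ensembles}\label{smain}

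It remains to find small sampling matrices that are faithful for a random input whp, although they are chosen before that input is drawn.

\subsection{Auxiliary results}

\begin{lemma}\label{lespace} {\rm [Scores in a linear space.]}
Let a finite set $\mathcal B$ of $m\times n$ matrices span a linear space of dimension $D$. Then their $k$-scores satisfy
$$\sum_{j=1}^n\max_{B\in\mathcal B}\tau_j(B)\le4Dk .$$
\end{lemma}

\begin{proof}
We can assume that $D\ge1$. Fix $\nu>0$. Write $B':=B/\sqrt{\lambda_k(B)}$ if $\lambda_k(B)>0$, and $B':=B/\sqrt\nu$ otherwise. In both cases $T_k(B')\le k$. Identify the span of $\mathcal B$ with $\R^D$.

Among the matrices $B'$ choose $A_1,\dots,A_{2D}$, with repetitions allowed, whose coordinate vectors $a_i$ maximize the determinant of $G:=\sum_ia_ia_i^T$. This determinant is positive. The numbers $a_i^TG^{-1}a_i$ sum to $D$, so one of the chosen vectors, say $a$, has $a^TG^{-1}a\le1/2$. Let $b$ be the coordinate vector of any $B'$. By maximality,
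$$1\ge\frac{\det(G-aa^T+bb^T)}{\det G}=(1-a^TG^{-1}a)(1+b^TG^{-1}b)+(a^TG^{-1}b)^2 .$$
Hence $b^TG^{-1}b\le1$. So $B'=\sum_iy_iA_i$ for $y_i:=a_i^TG^{-1}b$, and $\sum_iy_i^2=b^TG^{-1}b\le1$.

Stack the matrices $A_i$ into a $2Dm\times n$ matrix $A$. The Cauchy--Schwarz inequality gives $\|B'v\|_2\le\|Av\|_2$ for all $v$. Therefore
\begin{equation}\label{eqdom}
I-(I+B'^TB')^{-1}\preceq I-(I+A^TA)^{-1}\quad{\rm for~all}~B\in\mathcal B .
\end{equation}
Truncating each block of $A$ to rank $k$ shows that $T_{2Dk}(A)\le2Dk$. So the right-hand side of (\ref{eqdom}) has trace
$$\sum_i\frac{\sigma_i(A)^2}{1+\sigma_i(A)^2}\le2Dk+T_{2Dk}(A)\le4Dk .$$
Thus the maxima over $B$ of the diagonal entries of the left-hand side sum to at most $4Dk$. By (\ref{eqphi2}) the $j$th such entry equals $\tau_j(B)$ or tends to it as $\nu\downarrow0$.
\end{proof}

Next we define a random cube in the space of the variables $x$ of Definition~\ref{defens}. For an integer $s\ge1$ let $\Xi$ be an $N\times s$ matrix with independent rows, defined as follows.
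\begin{itemize}
\item If $x_i$ is Gaussian, then row $i$ is a standard Gaussian vector divided by $\sqrt s$.
\item If $x_i$ is a sign, then row $i$ is uniform on the $2s$ signed coordinate vectors.
\item If $x_i$ is uniform on $[-1,1]$, then row $i$ is $\sum_{b\ge1}2^{-b}\xi_b$, for independent rows $\xi_b$ of the second kind.
\end{itemize}
For every $\theta\in\{-1,1\}^s$ the vector $\Xi\theta$ is distributed as $x$. We say that $\Xi$ {\em hits} a set $A\subseteq\R^N$ if $\Xi\theta\in A$ for some such $\theta$.

\begin{lemma}\label{lehit} {\rm [A random cube hits a small set.]}
Let $A$ be a Borel set with $\prob\{x\in A\}\ge e^{-L}$.

(i) If all $x_i$ are Gaussian and $s\ge16\max\{L,1\}$, then $\Xi$ hits $A$ with probability at least $1/2$.

(ii) In all cases $\Xi$ hits $A$ with probability at least $\frac12\exp(-2L^2/s)$.
\end{lemma}

\begin{proof}
By decreasing $L$ we can assume that $\prob\{x\in A\}=\alpha=e^{-L}$. Let $\E_\theta$ denote the average over $\theta\in\{-1,1\}^s$.

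(i) Let $B_t$, for $0\le t\le1$, be an $N\times s$ matrix of independent standard Brownian motions, and take $\Xi=B_1/\sqrt s$. For a standard Gaussian vector $z$ define
$$f_t(y):=\alpha^{-1}\prob\{y+\sqrt{1-t}\,z\in A\},\qquad h_t(\theta):=f_t(B_t\theta/\sqrt s).$$
Each process $h_t(\theta)$ is a martingale with values in $[0,1/\alpha]$. It starts at 1, and it converges almost surely to $h_1(\theta)=\alpha^{-1}{\bf 1}\{\Xi\theta\in A\}$ as $t\uparrow1$. For $t<1$ the function $f_t$ is smooth, and
$$dh_t(\theta)=g_t(\theta)^T\,dB_t\,\theta/\sqrt s\quad{\rm for}\quad g_t(\theta):=\nabla f_t(B_t\theta/\sqrt s).$$

Write $Y_t:=1+\E_\theta h_t(\theta)^2$, and omit the subscript $t$. By It\^o's formula,
$$dY=a\,dt+\langle V,dB\rangle_F,\qquad a:=\E_\theta\|g(\theta)\|_2^2,\qquad V:=\frac2{\sqrt s}\,\E_\theta\big[h(\theta)g(\theta)\theta^T\big].$$
Applying the Cauchy--Schwarz inequality to each row of $V$ gives
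$$\|V\|_F^2\le\frac{4a}s\,\max_{\|v\|_2=1}\E_\theta\big[h(\theta)^2(v^T\theta)^2\big].$$
By Hoeffding's inequality, $(v^T\theta)^2>y$ for at most a fraction $2e^{-y/2}$ of all $\theta$. So the positive part of $(v^T\theta)^2-4L$ has mean at most $4e^{-2L}=4\alpha^2$. Since $h\le1/\alpha$, we obtain
$$\E_\theta\big[h(\theta)^2(v^T\theta)^2\big]\le4L(Y-1)+4\le4\max\{L,1\}\,Y .$$
Hence $\|V\|_F^2\le aY$.

By It\^o's formula again, $1/Y$ has drift $-a/Y^2+\|V\|_F^2/Y^3\le0$. Being bounded, it is a supermartingale, and so $\E(1/Y_1)\le1/Y_0=1/2$. If $\Xi$ does not hit $A$, then $Y_1=1$. This event therefore has probability at most $1/2$.

(ii) Let $Z:=\E_\theta{\bf 1}\{\Xi\theta\in A\}$, so that $\E Z=\alpha$. Fix $\theta$ and $\theta'$, and write $\rho:=\theta^T\theta'/s$. The Gaussian variables and signs that define $\Xi\theta$ and $\Xi\theta'$ form independent pairs, each with correlation $\rho$. By Thm.~\ref{thhyper}, both vectors lie in $A$ with probability at most $\alpha^{2/(1+|\rho|)}\le\alpha^2e^{2L|\rho|}$. Average over $\theta$ and $\theta'$ to obtain
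$$\E Z^2\le2\alpha^2\cosh^s(2L/s)\le2\alpha^2\exp(2L^2/s).$$
Finally, $\prob\{Z>0\}\ge(\E Z)^2/\E Z^2$.
\end{proof}

\subsection{Leverage scores of an ensemble}

Hereafter write
\begin{equation}\label{eqLambda}
\Lambda(t):=44^d\Big(15+\frac{2\ln t}d\Big)^{\gamma d}\quad{\rm for}~t\ge1 .
\end{equation}
The inequality $15+2y\le15e^{y/4}$ for $y\ge0$ shows that $\Lambda(t)\le10^{4d}\sqrt t$.

\begin{theorem}\label{thscores} {\rm [Scores of an ensemble obey fixed bounds.]}
Let $M$ be an ensemble of degree $d$ with $k$-scores $\tau_j=\tau_j(M)$. For $0<\alpha<1$ let $w_j(\alpha)$ be the least number $w$ such that $\prob\{\tau_j>w\}\le\alpha$. Let $t$ be a positive integer.

(i) For every $\alpha$,
$$\sum_jw_j(\alpha)\le8k\cdot44^d\Big(1+\frac1d\ln\frac1\alpha\Big)^{\gamma d}.$$

(ii) For $\alpha=(704^dt)^{-2}$ the numbers $w_j=w_j(\alpha)$ satisfy
$$\sum_jw_j\le8k\Lambda(t),\qquad \E\sum_j\tau_j{\bf 1}\{\tau_j>w_j\}\le16k/t .$$

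(iii) Independent copies $M^{(1)},\dots,M^{(t)}$ of $M$ satisfy
$$\E\sum_j\max_{i\le t}\tau_j(M^{(i)})\le9k\Lambda(t).$$
\end{theorem}

\begin{proof}
(i) Write $L:=\ln(1/\alpha)$ and $b:=\lceil L/d\rceil$. The set $A_j:=\{x:\tau_j(M(x))\ge w_j(\alpha)\}$ has probability at least $\alpha$. Take $s=16db$ and $p=1/2$ for a Gaussian ensemble. Otherwise take $s=db^2$ and $p=e^{-2d}/2$. By Lemma~\ref{lehit}, $\Xi$ hits $A_j$ with probability at least $p$. Hence
$$p\,w_j(\alpha)\le\E\max_\theta\tau_j(M(\Xi\theta)).$$
The same random matrix $\Xi$ serves all $j$, so we can sum these inequalities under the expectation.

For fixed $\Xi$, the map $\theta\mapsto M(\Xi\theta)$ on $\{-1,1\}^s$ is a multilinear polynomial of degree at most $d$ with matrix coefficients. Its values span a space of dimension at most $\sum_{i\le d}\binom si\le(es/d)^d$. Lemma~\ref{lespace} now gives
$$\sum_jw_j(\alpha)\le\frac{4k}p\Big(\frac{es}d\Big)^d .$$
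The right-hand side equals $8k(16eb)^d$ in the first case and $8k(e^3b^2)^d$ in the second. Both $16e$ and $e^3$ are less than 44.

(ii) The first bound follows from (i) because $1+2\ln704<15$. Claim (i) and the inequality $1+y\le4e^{y/4}$ also give $\sum_jw_j(a)\le8k\cdot704^d/\sqrt a$ for $0<a<1$. The function $w_j(a)$ is nonincreasing, and for $a$ uniform on $(0,1)$ it is distributed as $\tau_j$. Therefore
$$\E\sum_j\tau_j{\bf 1}\{\tau_j>w_j\}\le\int_0^\alpha\sum_jw_j(a)\,da\le16k\cdot704^d\sqrt\alpha=16k/t .$$

(iii) The maximum for column $j$ is at most $w_j+\sum_i\tau_j(M^{(i)}){\bf 1}\{\tau_j(M^{(i)})>w_j\}$. By (ii) the expected sum is at most $8k\Lambda(t)+16k\le9k\Lambda(t)$.
\end{proof}

\subsection{Fixed faithful sketches}

The next lemma is the sampling argument of \cite{CMM17}, adjusted so that the bounds on the scores may fail on columns of small total score.

\begin{lemma}\label{lesample}
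Let $0<\eta,\delta<1$ and $U>0$, and let $M$ be any random matrix with $k$-scores $\tau_j$. Let $u$ be a nonnegative random vector, independent of $M$, such that
\begin{equation}\label{equ}
\sum_ju_j\le U\quad{\rm and}\quad\E\sum_j\tau_j{\bf 1}\{\tau_j>u_j\}\le\eta\delta/12 .
\end{equation}
Given $u$, draw $l:=\lceil10U\eta^{-2}\ln(72k/\delta)\rceil$ columns of $H$, independently of each other and of $M$. A column equals $\sqrt{U/(lu_j)}\,e_j$ with probability $u_j/U$, where $e_j$ is the $j$th coordinate vector, and is zero with the remaining probability. Then $H$ is $(k,\eta)$-faithful for $M$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_0+\Phi_1$, where $\Phi_1$ keeps the columns with $\tau_j>u_j$ and $\Phi_0$ keeps the others. Since $HH^T$ is diagonal,
\begin{equation}\label{eqsplit}
\Phi(HH^T-I)\Phi^T=\Phi_0(HH^T-I)\Phi_0^T+\Phi_1(HH^T-I)\Phi_1^T .
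\end{equation}
The second term has norm at most $\|\Phi_1H\|_F^2+\|\Phi_1\|_F^2$. By (\ref{equ}) this sum has mean at most $\eta\delta/6$. So it exceeds $\eta/2$ with probability at most $\delta/3$.

Now condition on $M$ and $u$. The columns $z_i$ of $\Phi_0H$ are independent, $\|z_i\|_2^2\le U/l$, and $\sum_i\E z_iz_i^T=\Phi_0\Phi_0^T$. The first term of (\ref{eqsplit}) is the sum of the matrices $X_i:=z_iz_i^T-\E z_iz_i^T$. They satisfy
$$\|X_i\|_2\le U/l,\qquad\sum_i\E X_i^2\preceq(U/l)\,\Psi,$$
where $\Psi$ is obtained from $\Phi_0\Phi_0^T$ by raising one largest eigenvalue to 1. By (\ref{eqphi}), $\|\Psi\|_2=1$ and $\tr\Psi\le3k$. Since $U/l\le\eta^2/10$, Thm.~\ref{thbern} applies with $y=\eta/2$. So the first term has norm above $\eta/2$ with probability at most $24k\exp(-l\eta^2/(10U))\le\delta/3$.

The sum $\|\Phi_0H\|_F^2=\sum_i\|z_i\|_2^2$ has mean at most $2k$. By Chernoff's bound it exceeds $4k$ with probability at most $\exp(-2kl/(3U))\le\delta/3$.

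Outside these three events, (\ref{eqfaith}) holds by Lemma~\ref{lefaith}, and $\|\Phi H\|_F^2\le5k$. Write $\lambda:=\lambda_k(M)$ and note that $\sigma_{2k+1}(M)^2\le\lambda$. The first equation of (\ref{eqphi}) then gives
$$T_{2k}(MH)\le\|(M-M_{2k})H\|_F^2\le2\lambda\|\Phi H\|_F^2\le10\,T_k(M).$$
\end{proof}

\begin{theorem}\label{thsketch}
Let $M$ be an ensemble of degree $d$, and let $k\ge1$ and $0<\eta,\delta<1$. There is a constant scaled sampling matrix $H$ with
$$l\le\frac k{\eta^2}\Big(c+\frac cd\ln\frac k{\eta\delta}\Big)^{\gamma d+1}$$
columns that is $(k,\eta)$-faithful for $M$ with probability at least $1-\delta$.

Moreover, a randomized procedure produces $H$ from $d,\gamma,k,\eta,\delta$ and an expected number $(2^dk/(\eta\delta))^{O(1)}$ of independent samples of $M$. In that case the probability is over both $M$ and the procedure.
\end{theorem}

\begin{proof}
Write $t:=\lceil(216\cdot10^{4d}k/(\eta\delta))^2\rceil$ and $U:=18k\Lambda(t)$. Draw $t$ samples and compute $u_j:=\max_{i\le t}\tau_j(M^{(i)})$. Accept $u$ if $\sum_ju_j\le U$, and start again otherwise. By claim (iii) of Thm.~\ref{thscores}, a trial is accepted with probability at least $1/2$.

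The input $M$ and the $t$ samples of one trial are exchangeable. For each $j$, at most one of these $t+1$ matrices has a strictly largest score. Hence
$$\E\sum_j\tau_j(M){\bf 1}\{\tau_j(M)>u_j\}\le\frac{9k\Lambda(t+1)}{t+1}\le\frac{9\cdot10^{4d}k}{\sqrt t}\le\frac{\eta\delta}{24}.$$
Conditioning on acceptance at most doubles this mean. So the accepted vector satisfies (\ref{equ}), and we draw $H$ as in Lemma~\ref{lesample}. By averaging, some outcome $H$ has failure probability at most $\delta$ over $M$ alone.

Both $\ln t$ and $\ln(72k/\delta)$ are $O(d+\ln\frac k{\eta\delta})$. The bound on $l$ follows from (\ref{eqLambda}) and from $d\le2^d$.
\end{proof}

\subsection{Output errors of Algs.~\ref{alg1} and \ref{alg2} for an ensemble}

In this subsection $r\ge1$, $0<\epsilon\le1$, $0<\delta\le1/2$, and
$$\chi:=1+\frac1d\ln\frac r{\epsilon\delta}.$$

\begin{theorem}\label{thmain1} {\rm [{\em LRA} from a fixed set of entries.]}
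For every $m\times n$ ensemble $M$ of degree $d$ there are constant matrices $H$, $F$, and $S$, depending on its distribution, with
$$l\le(c\chi)^{\gamma d+1}\,\frac r\epsilon,\qquad q\le(c\chi)^{4\gamma d+3}\,\frac{r^3}{\epsilon^4},$$
such that the output of Alg.~\ref{alg1} satisfies (\ref{eqF})--(\ref{eqest}) with probability at least $1-\delta$. The algorithm reads at most $(m+n)l+q$ entries, all at fixed positions.
\end{theorem}

\begin{theorem}\label{thmain2} {\rm [{\em LRA} with one adaptive step.]}
For every $m\times n$ ensemble $M$ of degree $d$ there are constant matrices $H$, $F$, $S$, $H_1$, and $F_1$, depending on its distribution, such that for $k=\lceil250r/\epsilon\rceil$ the output of Alg.~\ref{alg2} satisfies (\ref{eqF})--(\ref{eqest}) with probability at least $1-\delta$. The algorithm reads at most
$$c\,(m+n)\frac r\epsilon+(c\chi)^{4\gamma d+3}\,\frac{r^3}{\epsilon^4}$$
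entries. The second term is at most $2^{O(d)}r^4/(\epsilon^5\delta)$.
\end{theorem}

\begin{proof}[Proof of Thms.~\ref{thmain1} and \ref{thmain2}]
Take $k$ and $\eta$ from Assumption~\ref{assm}. We apply Thm.~\ref{thsketch} five times, each time with failure probability $\delta/5$.

First apply it to $M$ and $M^T$ with the parameters $(k,\frac12)$. This fixes $H$ and $F$ and gives the bound on $l$. Now $W$, $C^T$, and $R$ are ensembles of degrees $2d$, $d$, and $d$ in the same variables as $M$. Apply the theorem to them with the parameters $(l^2+1,\eta)$, $(l,\frac12)$, and $(l,\frac12)$. This fixes $S$, $F_1$, and $H_1$. Since $\ln l=O(d\chi)$, we obtain
$$q\le(c\chi)^{2\gamma d+1}\,l^2r/\epsilon^2,\qquad l_1\le(c\chi)^{\gamma d+1}\,l .$$
So both $q$ and $2ll_1+q$ are at most $(c\chi)^{4\gamma d+3}r^3/\epsilon^4$. By the union bound, Assumption~\ref{assm} holds with probability at least $1-\delta$. Apply Thm.~\ref{thdet} and Remark~\ref{recost}.

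Finally, $\chi\le11\,(r/(\epsilon\delta))^{1/(11d)}$ and $4\gamma d+3\le11d$. Hence $(c\chi)^{4\gamma d+3}\le2^{O(d)}r/(\epsilon\delta)$.
\end{proof}

\begin{remark}\label{relearn}
We can use the procedure of Thm.~\ref{thsketch} in this proof, with new samples at each of the five steps. Then all sketch matrices are learned from an expected number $(2^dr/(\epsilon\delta))^{O(1)}$ of samples of $M$, in expected time polynomial in this number, $m$, and $n$. The success probability, now over the learning stage as well, is still at least $1-\delta$. Neither the polynomials nor the values of $x$ need be known.
\end{remark}

\begin{remark}
Apply the theorems with $\delta e^{-a}$ in place of $\delta$, for some $a\ge0$. The resulting sketches succeed with probability at least $1-\delta$ under every distribution of $x$ whose density with respect to the original one is at most $e^a$. This only increases $\chi$ by $a/d$. For example, the input may be conditioned on an unknown event of probability at least $e^{-a}$.
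\end{remark}

Under a symmetry assumption the column sketch need not depend on the ensemble. Like Thms.~5.1 and 5.2 of \cite{LPSZ}, the next result bounds the error of the projection onto the range of the sketch.

\begin{corollary}\label{cosym}
Let $M$ be an ensemble of degree $d$, and let the distribution of $M^TM$ be invariant under a transitive group of permutations of the columns of $M$. Let $C$ consist of $l\ge(c\chi)^{\gamma d+1}r/\epsilon$ columns of $M$, drawn uniformly and independently. Then, with probability at least $1-\delta$,
$$\|M-CC^+M\|_2^2\le\frac\epsilon r\,T_r(M),\qquad\|M-CC^+M\|_F^2\le(1+\epsilon)\,T_r(M).$$
If the group contains all permutations and $l\le n$, then the same holds for the first $l$ columns.
\end{corollary}

\begin{proof}
Take $k=\lceil r/\epsilon\rceil$ and $\eta=1/2$, and take $t$ and $U$ from the proof of Thm.~\ref{thsketch}. The scores depend only on $M^TM$, so the numbers $w_j$ in claim (ii) of Thm.~\ref{thscores} are all equal. Hence $u_j:=U/n\ge w_j$ satisfies (\ref{equ}), and the sampling of Lemma~\ref{lesample} is uniform. Lemma~\ref{lefaith} gives $\|M-CC^+M\|_2^2\le\lambda_k(M)\le\epsilon T_r(M)/r$. Then $\sigma_i(CC^+M)^2\ge\sigma_i(M)^2-\lambda_k(M)$, and summation over $i\le r$ gives the Frobenius bound.

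Adding columns cannot increase either error. Under full symmetry, the errors have the same distribution for all sets of $l$ distinct columns. This proves the last claim.
\end{proof}

\section{Hard ensembles}\label{shard}

Let $Q_d$ be the least number with the following property. For every $m\times n$ Gaussian ensemble of degree $d$, some algorithm reads at most $Q_d$ entries and, with probability at least $2/3$, outputs a matrix of rank at most $r$ satisfying (\ref{eqF}). The algorithm may be adaptive and randomized and may depend on the distribution.

\begin{theorem}\label{thlower}
Let $0<\epsilon\le1/60$ and $\min\{m,n\}\ge r\lceil\epsilon^{-2}\rceil$. There are absolute constants $c_0,c_1>0$ such that, for all $d\ge1$,
$$c_0\Big((m+n)\frac r\epsilon+\min\{mn,e^{c_0d}\}\Big)\le Q_d\le c_1(m+n)\frac r\epsilon+c_1^d\,\frac{r^4}{\epsilon^5}.$$
\end{theorem}

\begin{proof}
The upper bound is Thm.~\ref{thmain2}. We prove the two terms of the lower bound separately. By averaging we can assume that the algorithm is deterministic. Suppose that it reads at most $q$ entries.

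{\bf The first term.} By transposition assume that $n\ge m$. Write $b:=\lceil\epsilon^{-2}\rceil$ and $K:=rn$, so that $K\ge\epsilon^{-2}$. Split the first $rb$ rows into $r$ blocks of $b$ rows, and fill the other rows with zeros. Each block meets each column in a {\em cell}, and there are $K$ cells. Fill a cell with the entries $g+z_1,\dots,g+z_b$, where the variables $g$ and $z_i$ of all cells are independent and standard Gaussian. This is an ensemble of degree 1.

The variables $g$ alone form a matrix of rank at most $r$. So $T_r(M)$ is at most the sum of the $Kb$ squares $z_i^2$. By Chebyshev's inequality,
\begin{equation}\label{eqlow1}
\prob\{T_r(M)>Kb(1+10\epsilon)\}\le\frac{2}{100Kb\epsilon^2}\le0.02 .
\end{equation}

Suppose that $q\le K/(60\epsilon)$, so that $q+K\le K/(30\epsilon)$. Condition on the positions and values read, which determine $\tilde M$. The unread entries form a Gaussian vector $y$ with a block diagonal covariance matrix $\Sigma$. A cell with $p$ read entries contributes the block $I+\frac1{p+1}{\bf 1}{\bf 1}^T$ of order $b-p$. Its trace is at least $b-p-1+b/(p+1)$. By convexity,
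$$\tr\Sigma\ge Kb-(q+K)+\frac{bK^2}{q+K}\ge Kb(1+29\epsilon).$$
Each block has at most one eigenvalue different from 1, and this eigenvalue is at most $b+1$. So $\|y-\E y\|_2^2$ has variance $2\tr\Sigma^2\le10Kb^2$.

Among balls of a given radius, the one centered at $\E y$ has the largest probability \cite{A55}. By Chebyshev's inequality again,
$$\prob\{\|M-\tilde M\|_F^2\le Kb(1+14\epsilon)\}\le\frac{10Kb^2}{(15\epsilon Kb)^2}\le0.05 .$$
Combine this with (\ref{eqlow1}) and with $(1+\epsilon)^2(1+10\epsilon)\le1+14\epsilon$. The algorithm succeeds with probability at most $0.07$. Hence $Q_d>rn/(60\epsilon)\ge(m+n)r/(120\epsilon)$.

{\bf The second term.} Now let $K$ be an integer with $12\le K\le mn$ and $d\ge2400\,(2\ln(8K)+1)$. Put $g_1^d,\dots,g_K^d$ at $K$ fixed positions and zeros elsewhere, for independent standard Gaussian variables $g_i$. Let $Y:=|g_p|$ be the largest of the numbers $|g_i|$. We claim that
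\begin{equation}\label{eqspike}
\sum_{i\ne p}g_i^{2d}\le Y^{2d}/100
\end{equation}
with probability at least $1/2$.

Let $\varphi$ be the standard Gaussian density. The number $v:=2\int_Y^\infty\varphi$ is the minimum of $K$ independent uniform variables on $(0,1)$. So $1/(8K)\le v\le3/K$ with probability at least $3/4$. Condition on such a value of $Y$. Then $Y^2\le2\ln(1/v)\le2\ln(8K)\le d$, and so $y^d\varphi(y)$ increases on $[0,Y]$. The standard Gaussian tail bound gives $2Y\varphi(Y)\le v(Y^2+1)$. Hence the conditional mean of $\sum_{i\ne p}(g_i/Y)^{2d}$ is at most
$$\frac{2K}{1-v}\int_0^Y\Big(\frac yY\Big)^{2d}\varphi(y)\,dy\le\frac K{1-v}\cdot\frac{2Y\varphi(Y)}d\le\frac{6(Y^2+1)}d\le\frac1{400}.$$
By Markov's inequality, (\ref{eqspike}) then fails with probability at most $1/4$. This proves the claim.

If (\ref{eqspike}) and (\ref{eqF}) hold, then $\|M-\tilde M\|_F\le Y^d/5$. So the entry of $\tilde M$ of largest modulus is at the position of $g_p^d$, and one more read finds the largest of the $K$ entries. Listed in any adaptive order of reading, these entries are independent and identically distributed. Hence the largest is among the first $q+1$ with probability at most $(q+1)/K$. Thus $2/3\le1/2+(q+1)/K$, and $q\ge K/12$.

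Choose the largest admissible $K$, which has order $\min\{mn,e^{d/4800}\}$. If there is none, then $d$ is bounded by an absolute constant, and the first term suffices.
\end{proof}

\begin{example}\label{exsharp} [Bound (\ref{eqmaxintro}) is sharp up to the constant $c$.]
Let $k=1$ and let $M=(g_1^d,\dots,g_n^d)$ be a row vector, for independent standard Gaussian variables $g_j$. Then $\tau_j(M)=g_j^{2d}/\sum_ig_i^{2d}$. For $t$ independent copies, the sum $\sum_j\max_i\tau_j(M^{(i)})$ lies in $[1,t]$. As $n\to\infty$, by the law of large numbers it tends to
$$\frac{\E\max_{i\le t}g_i^{2d}}{\E g_1^{2d}}\ge\frac{(\E\max_{i\le t}g_i^2)^d}{(2d)^d}\ge\Big(\frac{c\ln t}d\Big)^d .$$
So for large $n$ its mean is at least $(c+c\ln t/d)^d$, with a smaller constant $c>0$. A block diagonal matrix with $k$ such rows multiplies this mean by $k$.
\end{example}

\begin{example} [With random signs, the adaptive step of Thm.~\ref{thmain2} is needed.]
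Let $2^{d-1}r\le n$. Let $d-1$ random signs select one of $2^{d-1}$ disjoint groups of $r$ columns. Fill this group with independent Gaussian variables and the other columns with zeros. This ensemble has degree $d$ and rank at most $r$, so (\ref{eqF}) requires that $\tilde M=M$. That event has probability 0 unless all $mr$ entries of the selected group are read. Hence a fixed set of positions that succeeds with probability $2/3$ has at least $2^dmr/3$ elements.
\end{example}

\bigskip
\noindent{\bf \Large Appendix}
\appendix

\section{Three known estimates}\label{sknown}

\begin{theorem}\label{thcnw} {\rm [Deterministic sparsification. See \cite[Thm.~5]{CNW16}, which extends \cite{BSS12}.]}
Let $\|\Phi\|_2\le1$ and $\|\Phi\|_F^2\le k$, where $k\ge1$. A deterministic polynomial time algorithm computes a diagonal matrix $H$ with $O(k)$ nonzero entries such that $\|\Phi(HH^T-I)\Phi^T\|_2\le1/2$.
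\end{theorem}

\begin{theorem}\label{thbern} {\rm [Matrix Bernstein inequality. See \cite[Thm.~7.7.1]{T15}, applied to both signs.]}
Let $X_i$ be finitely many independent symmetric random matrices with $\E X_i=0$ and $\|X_i\|_2\le b$. Let $\sum_i\E X_i^2\preceq V$ and $v:=\|V\|_2>0$. Then, for $y\ge\sqrt v+b/3$,
$$\prob\Big\{\Big\|\sum_iX_i\Big\|_2\ge y\Big\}\le\frac{8\tr V}v\,\exp\Big(-\frac{y^2/2}{v+by/3}\Big).$$
\end{theorem}

\begin{theorem}\label{thhyper} {\rm [Hypercontractivity. See \cite[Secs.~10.1 and 11.1]{O14}.]}
Let $(y_i,y_i')$ be finitely or countably many independent pairs, each with correlation $\rho$. Let each pair consist either of two uniform signs or of two jointly Gaussian standard variables. If a Borel set $A$ satisfies $\prob\{y\in A\}=\alpha$, then
$$\prob\{y\in A,\ y'\in A\}\le\alpha^{2/(1+|\rho|)}.$$
\end{theorem}

This is the inequality $\E f(y)g(y')\le\|f\|_{1+\rho}\|g\|_{1+\rho}$, for $\rho\ge0$, applied to indicator functions. For $\rho<0$ replace $y'$ by $-y'$. The countable case follows by taking conditional expectations on finitely many coordinates and passing to the limit.

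\end{document}
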